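# Tight Conditional Bounds for a Linear Multiplicative Flow Problem in Terms of Its Setup Cost, Ideal Value and Other Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the problem of Kuno and Utsunomiya of minimizing $(\boldsymbol{cx}+c_0)(V-v)$ over the flows $\boldsymbol x$ of value $v$ in a network with integer data. Let $C$ be the marginal cost of the last unit of a maximum flow, let $D=V-v_{\max}$, and let

$$T=\min\Big\{v_{\max},\ C,\ c_0,\ \sqrt{CD},\ \sqrt[3]{c_0v_{\max}},\ \frac{c_0v_{\max}}{D^2},\ \frac{v_{\max}}{V\sqrt\epsilon}\Big\}.$$

We show that $O(1+T\log V)$ minimum cost flow computations give an $\epsilon$-optimal solution, and that $O(1+T)$ suffice when $\epsilon=0$. The problem is easy unless $D<c_0<CD$. Our main result is that, under the Strong Exponential Time Hypothesis, $T$ cannot be replaced by $T^{1-\delta}$ along any polynomial-time computable sequence of parameter values with $4D\le c_0\le CD/2$ whose $j$th member has $T=2^{j+o(j)}$. This holds even for planar acyclic networks.

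**Key words:** Linear multiplicative programming, parametric minimum cost flow, pseudo-polynomial algorithm, multivariate fine-grained complexity.

## 1. Introduction

Let $N$ be a network with $n$ nodes, a set $E$ of $m$ arcs, a source $s$ and a sink $t$. Its unit costs $c_{ij}$ and capacities $u_{ij}$ are nonnegative integers, and parallel arcs are allowed. Write $v_{\max}\ge1$ for the maximum flow value and $U$ for the largest capacity. Given an integer setup cost $c_0>0$ and an integer ideal value $V>v_{\max}$, we consider

$$
\text{(P)}\quad
\begin{array}{|ll}
\text{minimize}& f(\boldsymbol x,v)=(\boldsymbol{cx}+c_0)(V-v)\\
\text{subject to}& \boldsymbol x\text{ is a feasible } s\text{-}t\text{ flow of value } v\ge0 .
\end{array}
$$

For rational $\epsilon\in[0,1]$, a feasible solution is *$\epsilon$-optimal* if its objective value is at most $1+\epsilon$ times the minimum.

Kuno and Utsunomiya [10] solved (P) exactly in time $O((m+n\log n)v_{\max})$. Assuming $V-v_{\max}\ge U$, they also found an $\epsilon$-optimal solution in time $O(m^2(m+n\log n)/\epsilon)$. Their method traces the whole curve of minimum cost against flow value, which can have exponentially many pieces [15, 16]. Disser and Skutella [6] later showed that several questions about these parametric flows are NP-hard, and Matsui [11] proved NP-hardness of minimizing a product over a general polyhedron. These results do not identify the best pseudo-polynomial bound for (P), or how it depends on $c_0$ and $V$.

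Let $D=V-v_{\max}$, and let $C\le(n-1)\max c_{ij}$ be the marginal cost of the last unit of a maximum flow. We call $(v_{\max},C,c_0,D,\epsilon)$ the *parameter vector* of an instance, and put

$$T_0=\min\Big\{v_{\max},\ C,\ c_0,\ \sqrt{CD},\ \sqrt[3]{c_0v_{\max}},\ \frac{c_0v_{\max}}{D^2}\Big\},\qquad
T=\min\Big\{T_0,\ \frac{v_{\max}}{V\sqrt\epsilon}\Big\},\tag{1.1}$$

with $T=T_0$ if $\epsilon=0$. We will first show that $O(1+T_0)$ minimum cost flow computations solve (P) exactly, and that $O(1+T\log V)$ give an $\epsilon$-optimal solution. Thus (P) is pseudo-polynomial in the setup cost alone, and $O(1+\sqrt C)$ computations suffice when $V=v_{\max}+1$.

Our main purpose is to show that this list of seven terms is complete. The problem is easy if $c_0\le D$ or $c_0\ge CD$. We stay a constant factor away from these cases by assuming

$$4D\le c_0\le CD/2.\tag{1.2}$$

Call a sequence of parameter vectors $\pi_1,\pi_2,\dots$ *admissible* if $\pi_j$ is computable in time polynomial in $j$, satisfies (1.2) for large $j$, and has $T=2^{j+o(j)}$. Under the Strong Exponential Time Hypothesis (SETH), no admissible sequence allows a running time of $T^{1-\delta}$ times a polynomial in the input length (Theorem 6.1). Under the $k$-Cycle Hypothesis, none allows time $O((mT)^{1-\delta})$ when $m=T^{\mu+o(1)}$ for a fixed rational $\mu\ge1$ (Theorem 6.2).

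## 2. Localization of a Global Minimizer

We use two ordinary minimum cost flow problems. Problem (P($v$)) minimizes $\boldsymbol{cx}$ over the flows of value $v$. Problem (Q($\lambda$)) minimizes $\boldsymbol{cx}-\lambda v$ over all flows. It becomes a circulation problem on adding an arc $(t,s)$ of cost $-\lambda$ and capacity $v_{\max}$.

The optimal value $g(v)$ of (P($v$)) is the *cost function* of the network. It has $g(0)=0$ and is affine between consecutive integers. Its *marginal costs* $\sigma_v=g(v)-g(v-1)$ are nonnegative, nondecreasing integers [2], and $C=\sigma_{v_{\max}}$. As in [10], it suffices to minimize

$$F(v)=(g(v)+c_0)(V-v),\qquad 0\le v\le v_{\max}.$$

Since $F$ is concave on every interval where $g$ is affine, it has an integer minimizer.

If $v<v'$ and $\sigma$ is the slope of the chord of $g$ over $[v,v']$, then expansion gives

$$F(v')-F(v)=(v'-v)\big(\sigma\cdot(V-v')-g(v)-c_0\big).\tag{2.1}$$

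Let $v_0$ be the largest $v$ with $g(v)=0$. It is the flow value returned by (Q($1/2$)).

**Lemma 2.1.** *We have $F(v)\ge F(v_0)$ if $v\le v_0$ or $V-v\ge c_0$. We have $F(v)\ge F(v_{\max})$ if $g(v)+c_0\ge CD$. In particular, $v_0$ is optimal if $c_0\le D$, and $v_{\max}$ is optimal if $c_0\ge CD$.*

Proof: The function $F$ decreases on $[0,v_0]$. For the other claims apply (2.1), noting that a chord starting at $v_0$ has slope at least 1 and a chord ending at $v_{\max}$ has slope at most $C$. □

Fix an integer minimizer $v^*$, and let $y=g(v^*)+c_0$, $w=V-v^*$ and $\lambda=y/w$. From $y\ge c_0$ and $yw\le F(0)=c_0V$ we get

$$\frac{c_0}V\le\lambda\le\frac{c_0V}{w^2}\le\frac{c_0V}{D^2}.\tag{2.2}$$

**Lemma 2.2.** *Suppose that neither $v_0$ nor $v_{\max}$ is optimal. Then $w<c_0$ and*

$$0\le\lambda-\frac{c_0}V\le\min\Big\{\frac{CD}{w},\ \frac{2c_0v_{\max}}{w^2}\Big\}.\tag{2.3}$$

*Moreover, every optimal solution of (Q($\lfloor\lambda\rfloor+1/2$)) has flow value $v^*$.*

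Proof: Lemma 2.1 gives $0<v^*<v_{\max}$, $w<c_0$ and $y<CD$. The last inequality implies $\lambda<CD/w$. Also, by (2.2),
$$\lambda-\frac{c_0}V\le \frac{c_0(V-w)(V+w)}{Vw^2}\le\frac{2c_0v_{\max}}{w^2}.$$

For the final claim we use the arithmetic-geometric mean inequality, as in [9]. For all $v$,
$$g(v)+c_0+\lambda(V-v)\ge2\sqrt{\lambda F(v)}\ge2y .$$
Equality holds throughout at $v^*$, and it forces $\lambda(V-v)=y$. Hence $v^*$ is the unique minimizer of $g(v)-\lambda v$, so that $\sigma_{v^*}<\lambda<\sigma_{v^*+1}$. Both marginal costs are integers, and therefore $\lfloor\lambda\rfloor+1/2$ also lies strictly between them. □

## 3. Algorithms for Finding Optimal and $\epsilon$-Optimal Solutions

By (2.3), either $v^*$ is close to $v_{\max}$ or $\lambda$ is close to $c_0/V$. This suggests a search from both ends.

**Algorithm TE.**

*Step 0.* Compute $v_{\max}$, $C$ and $\tau=\max\{1,\lceil T_0\rceil\}$.

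*Step 1.* Solve (Q($1/2$)), and solve (P($v$)) for all integers $v\ge0$ with $v_{\max}-\tau\le v\le v_{\max}$.

*Step 2.* Solve (Q($\lfloor c_0/V\rfloor+i+1/2$)) for $i=0,1,\dots,2\tau$.

*Step 3.* Among the flows obtained, return one with the least value of $f$. □

**Theorem 3.1.** *Algorithm TE solves (P) with $3T_0+O(1)$ minimum cost flow computations. An $\epsilon$-optimal solution can be found with $O(1+T\log V)$ such computations.*

Proof: Suppose that Step 1 finds no optimum. Then Lemma 2.2 applies and $v_{\max}-v^*>\tau$. Consequently $\tau<v_{\max}$ and $D+\tau<w<c_0$, so $T_0$ is neither $v_{\max}$ nor $c_0$. By (2.3),
$$\lambda-\frac{c_0}V\le\min\Big\{C,\ \frac{CD}\tau,\ \frac{2c_0v_{\max}}{\tau^2},\ \frac{2c_0v_{\max}}{D^2}\Big\}.$$
Whichever of the other four terms equals $T_0$, the corresponding entry here is at most $2\tau$. Step 2 therefore solves (Q($\lfloor\lambda\rfloor+1/2$)) and finds an optimum.

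It remains to treat $T=v_{\max}/(V\sqrt\epsilon)$. Here we use the standard fact that tangents approximate a convex curve with quadratic error (cf. [14]). Let $J=\lceil\epsilon^{-1/2}\rceil$. Solve (Q($\lambda'$)) for
$$\lambda'=(c_0/V)\,2^i(1+l/J),\qquad i\ge0,\quad 0\le l<J,$$
in increasing order, up to the first value that is at least $c_0V/D^2$. Consecutive values have ratio between $1+1/(2J)$ and $1+1/J$, so there are $O(1+J\ln(V/D))$ of them. This is $O(1+T\log V)$, because $\ln(V/D)\le2v_{\max}/V$ if $D\ge v_{\max}$, and $v_{\max}/V>1/2$ otherwise.

By (2.2), one of these values satisfies $\lambda\le\lambda'\le(1+1/J)\lambda$. Its solution $v'$ has $g(v')+c_0+\lambda'(V-v')\le y+\lambda'w$. Hence
$$F(v')\le\frac{(y+\lambda'w)^2}{4\lambda'}=F(v^*)\Big(1+\frac{(\lambda'-\lambda)^2}{4\lambda\lambda'}\Big)\le(1+\epsilon)F(v^*).\qquad\square$$

A minimum cost flow with polynomially bounded integer data can be found in deterministic time $m^{1+o(1)}$ [4]. If all input numbers have $O(\log m)$ bits, the total time is thus $m^{1+o(1)}(1+T)$.

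## 4. Small Networks with a Prescribed Cost Function

To match all the terms of (1.1), we need a small network whose cost function follows a hyperbola for many steps. It must do so even when the steps in flow value and in marginal cost are both small integers. We therefore cannot hide information in high-precision perturbations of the costs.

In the networks built below, no arc enters the source or leaves the sink. Parallel composition merges the sorted sequences of marginal costs. Series composition of networks with the same maximum flow value adds their cost functions.

A third operation comes from Zadeh's example [16], in the form used by Disser and Skutella [6]. Let a network have terminals $s',t'$ and maximum flow value $L$. Its *$\beta$-bridge* has new terminals $s,t$ and four new arcs of capacity $L$. The arcs $(s,s')$ and $(t',t)$ cost 0, and the arcs $(s,t')$ and $(s',t)$ cost $\beta$.

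**Lemma 4.1.** *If the marginal costs of a network are $\sigma_1\le\dots\le\sigma_L\le\beta$, those of its $\beta$-bridge are*
$$\sigma_1,\dots,\sigma_L,\ 2\beta-\sigma_L,\dots,2\beta-\sigma_1 .$$

Proof: Suppose that a flow of value $v$ sends $z$ units through the inner network. The two arcs of cost $\beta$ together carry $v-z$ units, and each can carry any amount up to $L-z$. Hence the possible values are $0\le z\le\min\{v,2L-v\}$. The least cost for a given $z$ is $g(z)+\beta(v-z)$, which is nonincreasing in $z$. Taking the largest $z$ gives the claim. □

Let $\mathcal B$ be the class of networks obtained from single arcs by these three operations. By induction, each is acyclic and has a planar drawing with both terminals on the outer face. Each also has a tree decomposition of width at most three with both terminals in one bag; for a bridge, add the bag $\{s,t,s',t'\}$.

Let $K=2^r$ with $r\ge2$, and write $v\in\{0,\dots,K-1\}$ in binary as $\sum_{i=0}^{r-1}z_i2^i$. A *subcube* is a set of such integers obtained by fixing some digits.

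**Lemma 4.2.** *For every subcube $S$ one can construct a network in $\mathcal B$ with $O(r)$ arcs whose marginal costs are*
$$|\{\xi\in S:\xi<v\}|,\qquad v=1,\dots,K-1 .$$
*Its costs are integers at most $|S|$, and its capacities are integers less than $K$.*

Proof: Let $e_1<\dots<e_b$ be the place values of the free digits. Let $S_i$ be the set of subset sums of $e_1,\dots,e_i$, and let $L_i=\max S_i$. Define the sequence
$$\Sigma_i(v)=|\{\xi\in S_i:\xi<v\}|,\qquad v=1,\dots,L_i.$$
Since $S_i$ is invariant under $\xi\mapsto L_i-\xi$, we have $\Sigma_i(v)+\Sigma_i(L_i+1-v)=2^i$.

As $e_{i+1}>L_i$, the sequence $\Sigma_{i+1}$ consists of $\Sigma_i$, then $e_{i+1}-L_i$ copies of $2^i$, and then the numbers
$$2^i+\Sigma_i(v)=2^{i+1}-\Sigma_i(L_i+1-v),\qquad v=1,\dots,L_i.$$
By Lemma 4.1, we obtain a network for $\Sigma_{i+1}$ by taking the $2^i$-bridge of a network for $\Sigma_i$ and adding a parallel arc of cost $2^i$ and capacity $e_{i+1}-L_i$. The empty sequence $\Sigma_0$ is given by an arc of cost and capacity zero.

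Finally, add two parallel arcs to the network for $\Sigma_b$. One has cost 0 and capacity $\min S$. The other has cost $|S|$ and capacity $K-1-\max S$. □

A function on $\{0,\dots,K-1\}$ has *digit degree* at most $d$ if it is a polynomial of degree at most $d$ in $z_0,\dots,z_{r-1}$. Write $\Delta^2G(v)=G(v+1)-2G(v)+G(v-1)$.

**Proposition 4.3.** *Fix $d$. Let $G$ be integer-valued, of digit degree at most $d$, with $G(0)=0\le G(1)$. Suppose that a positive integer $a$ satisfies*

$$|\Delta^2G(v)-a|\le \frac a{(2r+2)^d},\qquad v=1,\dots,K-2.\tag{4.1}$$

*Then some network in $\mathcal B$ with $r^{O(1)}$ arcs has maximum flow value $K-1$ and a cost function agreeing with $G$ at the integers. Its capacities are integers less than $K$, and its costs are integers at most $G(K-1)-G(K-2)$. Given $a$, it can be built in time polynomial in $r$ if $G$ can be evaluated in such time.*

Proof: The binary expansion of each $v\in\{1,\dots,K-2\}$ ends in exactly one of the patterns $10^i$ and $01^i$ with $1\le i\le r-1$. This partitions these integers into $2r-2$ subcubes, which we call classes. Within a class, adding or subtracting 1 changes only the digits of the pattern, and changes them in a fixed way. On each class, $\Delta^2G-a$ is therefore a multilinear polynomial of degree at most $d$ in the free digits.

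By Möbius inversion, every coefficient of this polynomial is a signed sum of at most $2^d$ of its values. It is thus an integer of absolute value at most $a/(r+1)^d$. There are at most $(r+1)^d$ coefficients, so their absolute values sum to at most $a$.

Rewrite every monomial having a negative coefficient by the standard identity
$$-z_{i_1}\cdots z_{i_b}=-1+\sum_{l=1}^b z_{i_1}\cdots z_{i_{l-1}}(1-z_{i_l}).$$
The constant $a$ absorbs all the negative constants that arise. Summing over the classes, we obtain
$$\Delta^2G=\sum_S\omega_S\mathbf 1_S,$$
with positive integers $\omega_S$ and $r^{O(1)}$ subcubes $S\subseteq\{1,\dots,K-2\}$.

For each $S$, take the network of Lemma 4.2 and multiply its costs by $\omega_S$. Connect these networks in series with one arc of cost $G(1)$ and capacity $K-1$. The $v$th marginal cost is
$$G(1)+\sum_{1\le\xi<v}\Delta^2G(\xi)=G(v)-G(v-1).$$
The last one equals $G(1)+\sum_S\omega_S|S|$, which bounds every arc cost. The construction uses $r^{O(1)}$ values of $G$. □

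## 5. Instances with a Prescribed Parameter Vector

In this section, let $K\ge2$ and $B\ge128$ be integers. Let $(v_{\max},C,c_0,D,\epsilon)$ be any vector, with positive integers in its first four entries and rational $\epsilon\in[0,1]$, that satisfies (1.2) and

$$T\ge B^4K.\tag{5.1}$$

We will build instances having exactly this parameter vector. Put $V=v_{\max}+D$ and define the integers

$$
\begin{aligned}
&\ell=\min\{\lfloor v_{\max}/2\rfloor,\ \max\{D,BK\}\},\qquad w=D+\ell,\qquad p=v_{\max}-\ell,\\
&\kappa=\Big\lfloor\frac\ell{BK}\Big\rfloor,\qquad \alpha=\Big\lfloor\frac{c_0}{2w}\Big\rfloor,\qquad y=\min\{c_0+\alpha p,\ \lfloor CD/2\rfloor\}.
\end{aligned}
$$

The difficult part of the cost function will begin at flow value $p$, where the two factors of $F$ will be $y$ and $w$. It will proceed in steps of $\kappa$ units. Let
$$\lambda=\frac yw,\qquad\rho=\frac\kappa w,\qquad A=\lambda\rho,\qquad\theta=\Big\lfloor\frac AB\Big\rfloor,\qquad\eta=\frac{\kappa\theta}{8y}.$$
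The next lemma uses each of the seven terms of $T$.

**Lemma 5.1.** *We have $\kappa\ge1$, $c_0\le y\le CD/2$, $\rho K\le1/B$, $A\ge B^2$ and $\epsilon<\eta<1/4$.*

Proof: Since $v_{\max}\ge T\ge2BK$, we have $\ell\ge BK$. Hence $\kappa\ge1$ and $\ell/(2BK)\le\kappa\le\ell/(BK)$, which gives $\rho K\le1/B$.

From $c_0\ge T$ and (1.2) we get $c_0\ge4\max\{D,BK\}\ge2w$, so $\alpha\ge c_0/(4w)$. Together with $p\ge v_{\max}/2$ and (1.2), this yields
$$c_0\le y\le \frac{CD}2,\qquad y\ge\min\Big\{\frac{c_0v_{\max}}{8w},\ \frac{CD}3\Big\}.$$

We claim that

$$\frac{y\ell}{w^2}\ge\frac T{64},\qquad\frac\ell w\ge\frac{v_{\max}}{3V}.\tag{5.2}$$

If $\ell<D$, then $\ell=\lfloor v_{\max}/2\rfloor\ge v_{\max}/3$ and $w\le\min\{2D,V\}$. The second inequality follows, and $y\ell/w^2\ge c_0v_{\max}/(12D^2)\ge T/12$.

If $\ell\ge D$, then $w\le2\ell$. This gives the second inequality, and also
$$\frac{y\ell}{w^2}\ge\frac y{4\ell}\ge\min\Big\{\frac{c_0v_{\max}}{64\ell^2},\ \frac{CD}{12\ell}\Big\}.$$
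Now $\ell\le\max\{D,T\}$. If $\ell\le D$, use $c_0v_{\max}/D^2\ge T$ and $C\ge T$. If $\ell\le T$, use $c_0v_{\max}\ge T^3$ and $CD\ge T^2$. In both cases the minimum is at least $T/64$, which proves (5.2).

It follows that
$$A=\frac{y\kappa}{w^2}\ge\frac T{128BK}\ge B^2,\qquad
\rho\ge\frac{v_{\max}}{6BKV}\ge\frac{T\sqrt\epsilon}{6BK}\ge\frac{B^3\sqrt\epsilon}6 .$$
Finally, $\kappa A/y=\rho^2$ and $A/(2B)\le\theta\le A/B$. Thus $0<\rho^2/(16B)\le\eta\le\rho^2/(8B)$, and the bounds on $\eta$ follow. □

Consider the hyperbola $h(v)=\lambda v/(1-\rho v)$. It is chosen so that

$$(y+\kappa h(v))(w-\kappa v)=yw.\tag{5.3}$$

By Lemma 5.1, for $0\le v\le K$,

$$\lambda\le h'(v)\le1.1\lambda,\qquad 2A\le h''(v)\le2A+\frac{8A}B,\qquad B\le\theta\le\frac AB\le\frac\lambda{B^2K}.\tag{5.4}$$

Let $\chi$ be an integer-valued function on $\{0,\dots,L\}$, where $L\le K$. Let $M$ be a network with integer data in which no arc enters the source or leaves the sink. We say that $M$ *encodes* $\chi$ if its maximum flow value is $L$, its marginal costs lie in $[\lambda/2,2\lambda]$, and its cost function $G$ satisfies

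$$|G(i)-h(i)-\theta\chi(i)|\le\theta/8,\qquad i=0,\dots,L.\tag{5.5}$$

**Proposition 5.2.** *Suppose that $M$ encodes $\chi$. Multiplying its capacities by $\kappa$ and adding at most three parallel arcs yields an instance of (P) with the prescribed parameter vector. An $\epsilon$-optimal solution of this instance has objective value less than $(1-\eta)yw$ if and only if $\chi$ takes a negative value.*

Proof: Write $y-c_0=\alpha'p+p'$ with integers $\alpha'\ge0$ and $0\le p'<p$. Add the following arcs from source to sink:

- an arc of cost $\alpha'$ and capacity $p-p'$;
- if $p'>0$, an arc of cost $\alpha'+1$ and capacity $p'$;
- an arc of cost $C$ and capacity $\ell-\kappa L>0$.

Since $y-c_0\le\alpha p$, the first two arcs have cost at most $\alpha\le\lambda/2$. The third has cost $C\ge2y/D\ge2\lambda$. A minimum cost flow may therefore fill the first two arcs, then the scaled network $M$, and then the third arc. The maximum flow value is $p+\ell=v_{\max}$ and the last marginal cost is $C$, as prescribed.

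We have $g(p)+c_0=y$ and $V-p=w$. Chords of $g$ within $[0,p]$ have slope at most $\alpha\le c_0/w$. By (2.1), $F(v)\ge F(p)$ for $v\le p$. At the other end,
$$g(p+\kappa L)+c_0\le y+2\lambda\kappa K=y(1+2\rho K)\le CD,$$
and all later marginal costs equal $C$. By (2.1) again, $F(v)\ge F(p+\kappa L)$ for $v\ge p+\kappa L$.

Since $g$ is affine between consecutive points $p+\kappa i$, $0\le i\le L$, one of these points minimizes $F$. By (5.3),
$$\frac{F(p+\kappa i)}{yw}=1+8\eta\,\frac{G(i)-h(i)}\theta\,(1-\rho i).$$
By (5.5), this is at least $1-\eta$ if $\chi(i)\ge0$, and at most $1-4\eta$ if $\chi(i)\le-1$. The claim follows from $(1+\epsilon)(1-4\eta)<1-\eta$. □

## 6. Lower Bounds for Finding Optimal and $\epsilon$-Optimal Solutions

SETH [8] asserts that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $r$ variables cannot be decided in time $O(2^{(1-\delta)r})$. Let $|I|$ denote the binary length of an instance $I$.

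**Theorem 6.1.** *Assume SETH. Let $(\pi_j)$ be an admissible sequence and let $0<\delta<1$. No algorithm finds, in time $T^{1-\delta}|I|^{O(1)}$, an $\epsilon$-optimal solution of every instance $I$ whose parameter vector belongs to the sequence. This remains true for planar acyclic networks of treewidth at most three with all arc costs at most $C$ and all capacities at most $v_{\max}$.*

Proof: Suppose that such an algorithm exists. Let $q=\lceil10/\delta\rceil$, fix any $k$, and put $d=\max\{2q+3,k+1\}$. Take a $k$-CNF formula in variables $z_1,\dots,z_{r-1}$, without repeated clauses and with $r$ large. Let
$$K=2^r,\qquad B=2^{\lceil r/q\rceil},\qquad j=\lceil(1+5/q)r\rceil .$$
Then $\pi_j$ satisfies (1.2) and (5.1), so Section 5 applies. All the numbers defined there can be computed in time polynomial in $r$.

For $0\le v<K$, let $\nu(v)$ count the clauses violated by the digits $z_1,\dots,z_{r-1}$ of $v$. Put $\chi(v)=z_0(\nu(v)-1)$. This function has digit degree at most $k+1$, with $\chi(0)=0$ and $|\chi|\le r^{O(1)}$. It takes a negative value exactly when the formula is satisfiable.

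We next round the hyperbola to an integer-valued function of bounded digit degree. Truncate the expansion
$$h(v)=\lambda v+Av^2\sum_{i\ge0}(\rho v)^i$$
after the term of degree $d$. Since $K\le B^q$ and $\rho K\le1/B$, the error is at most
$$2AK^2B^{1-d}\le2A/B^2\le4\theta/B.$$
Substitute $v=\sum z_i2^i$, reduce by $z_i^2=z_i$, and round every coefficient down to an integer. This adds an error of at most $(r+1)^d$. Since $\theta\ge B\ge2^{r/q}$, the resulting function $\tilde h$ satisfies $|\tilde h-h|\le\theta/8$ for large $r$. Also $\tilde h(0)=0$.

Let $G=\tilde h+\theta\chi$. Then $G$ is integer-valued, has digit degree at most $d$, vanishes at 0 and satisfies (5.5). Moreover, $|G-h|\le r^{O(1)}A/B$. For large $r$, (5.4) gives
$$G(v)-G(v-1)\in[\lambda/2,\,2\lambda],\qquad |\Delta^2G(v)-\lceil2A\rceil|\le r^{O(1)}A/B .$$
Because $B$ grows exponentially in $r$, condition (4.1) holds with $a=\lceil2A\rceil$.

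Proposition 4.3 now produces, in polynomial time, a network in $\mathcal B$ that encodes $\chi$ and has arc costs at most $2\lambda\le C$. Proposition 5.2 turns it into an instance with parameter vector $\pi_j$. The resulting network is still in $\mathcal B$, its costs are at most $C$, and its capacities are at most $v_{\max}$.

An $\epsilon$-optimal solution of this instance decides satisfiability. The total time is
$$2^{(1-\delta)(1+5/q+o(1))r}\,r^{O(1)}=O(2^{(1-\delta/2)r}).$$
As $k$ was arbitrary, this contradicts SETH. □

For example, take $X=2^j$ and
$$v_{\max}=C=D=X,\qquad c_0=X^2/2,\qquad\epsilon=X^{-2}.$$
Then $T=X/2$, and the hard instances satisfy the assumption $V-v_{\max}\ge U$ of [10]. Under SETH, the exponent of $v_{\max}$ in [10] therefore cannot be lowered, even when all arc costs and $V$ are $O(v_{\max})$. The exponent of $1/\epsilon$ can be lowered from 1 to $1/2$ and no further.

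More generally, let $(v_{\max},C,c_0,D)=(X^{a_1},X^{a_2},X^{a_3},X^{a_4})$, and let $\epsilon$ be $0$ or $X^{-a_5}$, with fixed nonnegative integers $a_i$. Then $T=\Theta(X^e)$ for a rational $e$. If $e\le0$, or if $a_4<a_3<a_2+a_4$ fails, Theorem 3.1 or Lemma 2.1 gives polynomial time. Otherwise $X=2^{\lceil j/e\rceil}$ defines an admissible sequence, and under SETH the optimal exponent of $X$ is exactly $e$. This classifies all such families.

None of the terms in (1.1) can be omitted. In each row below, with $\epsilon=0$, the indicated term is the only one with the least exponent.

| $(a_1,a_2,a_3,a_4)$ | Least term | Optimal exponent under SETH |
|---|---|---|
| $(1,4,3,0)$ | $v_{\max}$ | $1$ |
| $(5,2,4,3)$ | $C$ | $2$ |
| $(3,3,1,0)$ | $c_0$ | $1$ |
| $(3,3,2,0)$ | $\sqrt{CD}$ | $3/2$ |
| $(2,3,2,0)$ | $\sqrt[3]{c_0v_{\max}}$ | $4/3$ |
| $(2,2,3,2)$ | $c_0v_{\max}/D^2$ | $1$ |

For the seventh term, take the first row with $\epsilon=1/X$.

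We finally turn to the factor $m$. The $k$-Cycle Hypothesis (see [13]) asserts that for every $\delta>0$ there is a $k$ such that no word-RAM algorithm detects a directed cycle of length $k$ in an $m$-arc graph in time $O(m^{2-\delta})$. Our reduction tests one start node at each stage, as do the reductions to dynamic shortest paths in [13].

**Theorem 6.2.** *Assume the $k$-Cycle Hypothesis. Let $(\pi_j)$ be admissible, let $\mu\ge1$ be rational, and let $0<\delta<1$. No algorithm finds, in time $O((mT)^{1-\delta})$, an $\epsilon$-optimal solution of every instance that has parameter vector $\pi_j$ and $m=2^{\lceil\mu j\rceil}$ arcs for some $j$.*

Proof: Suppose that such an algorithm exists. We may take $\delta$ rational. Fix $k$ and a digraph with $m_0$ arcs and no isolated nodes. Choose the least $j$ with $m\ge2m_0$, so that $m=O(m_0)$. Put
$$\gamma=\delta/6,\qquad B=2^{\lfloor\gamma j\rfloor},\qquad K=2^{\lfloor(1-5\gamma)j\rfloor}.$$
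For large $j$, Section 5 applies to $\pi_j$, and $T^{1-\delta}\le K=o(m)$.

Color coding [3] constructs, in near-linear time, $O(\log m)$ colorings of the nodes by $\mathbb Z_k$ such that any given $k$-cycle is colored $0,1,\dots,k-1$ in order by one of them. For each coloring, keep only the arcs from a color to its successor. Split each node of color 0 into a node $s_i$ with its outgoing arcs and a node $t_i$ with its incoming arcs. Call the resulting graph $H$. A $k$-cycle exists if and only if, for some coloring, some $s_i$ reaches its own $t_i$.

Divide the pairs into $O(m/K)$ groups of $K/2$, padding with isolated pairs. Number the pairs of one group $1,\dots,K/2$. Give the arcs of $H$ cost 0, and add the arcs
$$(s,s_i),\ (t_i,t)\ \text{ of cost }2i-2,\qquad (s,t_i),\ (s_i,t)\ \text{ of cost }2i-1 .$$
All capacities are 1. Let $G_0$ be the cost function of this network.

The source arcs have costs $0,\dots,K-1$, and so do the sink arcs. Hence $G_0(v)\ge v(v-1)$ for integer $v$, and equality requires using exactly the $v$ cheapest arcs of each kind. The paths with two arcs give
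$$G_0(v)\le\psi(v),\qquad\text{where }\psi(v)=v(v-1)+(v\bmod2).$$
For $v=2i-1$, using the cheapest arcs leaves one unit to be sent from $s_i$ to $t_i$ within $H$. Thus $G_0=\psi+\chi$, where $\chi(2i-1)=-1$ if $s_i$ reaches $t_i$, and $\chi=0$ in all other cases.

Let $G_1=\lfloor h\rfloor-\theta\psi$ on $\{0,\dots,K\}$. Since $\Delta^2\psi\le4$, (5.4) gives
$$\Delta^2G_1\ge2A-2-4\theta\ge0,\qquad G_1(1)\ge0=G_1(0).$$
So $G_1$ is the cost function of $K$ parallel unit arcs with costs $G_1(v)-G_1(v-1)$. Multiply the costs of the network for $G_0$ by $\theta$, and connect it in series with these arcs. The result has cost function $\lfloor h\rfloor+\theta\chi$, and by (5.4) it encodes $\chi$.

Proposition 5.2 gives an instance with vector $\pi_j$ that tests this group. It has at most $m_0+3K+3\le m$ arcs, and we pad it to $m$ with arcs of capacity zero. Building and solving all the instances takes time
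$$\frac mK\big(m+(mT)^{1-\delta}\big)\log^{O(1)}m\ \le\ \big(m^{2-1/(6\mu)}+m^{2-\delta}\big)\log^{O(1)}m .$$
The saving in the exponent does not depend on $k$, which contradicts the hypothesis. □

When the input numbers have $O(\log m)$ bits, Theorem 6.2 matches the time $m^{1+o(1)}(1+T)$ of Section 3.

## 7. Conclusion

Under SETH, the quantity $T$ gives the complexity of (P) along every admissible sequence of parameter vectors, up to factors $T^{o(1)}$ and polynomials in the input length. The same conclusion fixes the optimal exponent whenever the parameters are fixed powers of a common number. The main tool is Proposition 4.3, which realizes a rounded hyperbola with integer arc costs no larger than its final slope. Our lower bounds do not cover the bands $D<c_0<4D$ and $CD/2<c_0<CD$. They also leave open whether the full product $mT$ is necessary when $m$ is polynomially smaller than $T$.

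Problem (P) is a special case of linear multiplicative programming [9], for which approximation schemes over general polytopes are given in [7, 12]. Since flow constraints are linear, the limit $1/2$ on the exponent of $1/\epsilon$ applies to such schemes as well, assuming SETH. For SETH-based optimality of other pseudo-polynomial algorithms, see Abboud, Bringmann, Hermelin and Shabtay [1]. The aim of matching upper and lower bounds for every polynomial relation among the natural parameters is taken from the study of longest common subsequences by Bringmann and Künnemann [5].
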